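# FedSteer: Adaptive Momentum with a Fixed, Large Learning Rate Attains Optimal Accelerated Rates on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Adai and FedAdamom keep the learning rate fixed and adapt one momentum coefficient per parameter. Their stated convergence bounds are those of SGD, which leaves open whether this design can deliver what adaptive learning rates provably deliver. We determine its power on convex losses, allowing any coefficients in $[0,1]$. For smooth convex stochastic optimization over a box, with projection, we give a momentum rule, FedSteer, whose last iterate has error
$$O\Big(\sum_j\Big[\frac{L_jR_j^2}{T^2}+\frac{\sigma_jR_j}{\sqrt T}+\frac{R_j^2}{\eta T}\Big]\Big)$$
for every fixed learning rate $\eta>0$. The rule knows the half-widths $R_j$ of the box, but not the smoothness constants $L_j$, the noise levels $\sigma_j$ or the horizon $T$. When all coordinates have the same constants and the dimension is at least $2T+1$, no momentum rule improves any of the three terms. For large $\eta$, the bound is that of accelerated diagonal AdaGrad. For unconstrained smooth strongly convex losses with known constants and exact gradients, a second rule needs $O(\sqrt{L/\mu}\log(1/\varepsilon))$ rounds for every $\eta\ge1/\sqrt{\mu L}$. Parameter-wise momentum therefore accelerates the heavy-ball method, which constant parameters provably cannot do. The first bound extends to heavy-tailed noise and, with a drift term controlled by the local step size, to federated learning with heterogeneous clients and partial participation.

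## 1. Introduction

In federated learning (FL), a server updates a shared model from averaged client updates [3]. FedAdam and its relatives [4] improve this update by giving every parameter its own learning rate. Hou et al. [1], building on Adai [2], propose a different design. Their FedAdamom fixes the learning rate and gives every parameter its own momentum coefficient:
$$m_t=\beta_t\,m_{t-1}+(1-\beta_t)\,g_t,\qquad x_{t+1}=x_t-\eta\,m_t .$$
The aim is to keep the speed of adaptive methods without rescaling any coordinate.

Whether that is possible is not settled by [1, 2]. Both papers state SGD-type bounds for learning rates that shrink with the horizon. Adaptive learning rates offer much more on convex losses. They adjust to unknown curvature and noise in each coordinate, and they can be combined with Nesterov acceleration.

There are good reasons to doubt that momentum can do the same. With a constant coefficient, the recursion above is the heavy-ball method, which does not accelerate on general smooth strongly convex functions [11]. Moreover, a coefficient in $[0,1]$ only moves $m_t$ toward $g_t$. While a coordinate of the gradient keeps its sign and exceeds the buffer, that coordinate cannot be slowed down at all. A momentum rule therefore cannot simply copy another optimizer.

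We show that it does not need to. The server computes the step that an accelerated method would take, and moves the buffer as close to that step as the recursion allows. The error can be as large as the step itself and can last for many rounds. However, apart from a term of order $1/\eta$, it costs something only in a round when the gradient turns against it, and in that round it can be removed. Smoothness pays for these isolated costs. Our contributions are as follows.

- We prove a lower bound for all momentum rules on convex losses over a box (Theorem 1). Its only term specific to momentum has order $1/(\eta T)$.
- We propose FedSteer and show that it matches this bound for every $\eta$, without knowing the smoothness or the noise (Theorem 2). The bound applies to coordinates with equal constants in dimension at least $2T+1$. The guarantee holds for arbitrary constants and dimension.
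- Without any projection, we obtain the accelerated linear rate on smooth strongly convex losses with known constants, for every $\eta\ge1/\sqrt{\mu L}$ (Theorem 3). To our knowledge, this is the first such guarantee for a method that changes only the momentum coefficients.
- We transfer Theorem 2 to heterogeneous clients with partial participation and small local steps (Corollary 1).

## 2. Related Work

**Federated Learning.** FedAvgM [5] and FedAdam [4] change only the server update of FedAvg [3]. Khaled et al. [6] analyze Nesterov's method as the server optimizer for identically distributed clients, with tuned learning rates. The averaged client update need not be a gradient field [7], so we treat client drift as a bias.

**Adaptive Optimization.** Diagonal adaptivity goes back to AdaGrad [8]. Accelerated adaptive methods on bounded domains appear in [15–19], and heavy-tailed noise is treated in [22]. These methods adapt their step sizes. We borrow from them the conversion from optimistic online learning to acceleration [15, 17], and we use a standard scale-free optimistic learner [20, 21]. Our contribution is to retain their guarantee under the momentum recursion.

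**Momentum Methods.** The heavy-ball method [9] has an $O(1/T)$ guarantee on smooth convex functions [12]. Goujaud et al. [11] show that no constant parameters give it an accelerated rate on all smooth strongly convex functions. Acceleration is known on quadratics, also with adaptive parameters [13], and on general strongly convex functions once a gradient correction is added to the update [10, 14]. Restarts [23] and cautious updates [24] also react to sign disagreements between gradient and momentum, but they leave the recursion studied here.

## 3. Preliminaries

### 3.1. Problem setting

We minimize $f=\frac1n\sum_{i=1}^nF_i$ over $\mathcal X$, starting at $x_0=0$. The set $\mathcal X$ is either a box $\prod_{j=1}^d[-R_j,R_j]$ or $\mathbb R^d$. In round $t$, the sampled clients take $K$ SGD steps of size $\eta_l$ from $x_t$. The server receives their average displacement $\Delta_t$ and forms
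$$g_t=-\frac{\Delta_t}{K\eta_l}=\nabla f(x_t)+\xi_t+h_t .$$
The noise $\xi_t$ has mean zero given the past, and $h_t$ is a bias. If the server multiplies $\Delta_t$ by $\eta_s$, the learning rate on $g_t$ is $\eta=\eta_s\eta_lK$. The theorems use only this decomposition, so they also cover centralized training.

On a box we use the first two assumptions below. On $\mathbb R^d$ we use the third.

**Assumption 1.** *The function $f$ is convex and differentiable on $\mathbb R^d$. For some $L_j>0$ and all $x,y$,*
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\textstyle\sum_jL_j(y_j-x_j)^2 .$$

**Assumption 2.** *For some $q\in(1,2]$ and all $t,j$, we have $\mathbb E|\xi_{t,j}|^q\le\sigma_j^q$ and $\mathbb E\sum_jR_j|h_{t,j}|\le H$.*

**Assumption 3.** *The function $f$ is $\mu$-strongly convex and $L$-smooth, $h_t=0$, and $\mathbb E\|\xi_t\|^2\le\sigma^2$.*

We write $f^*=\min_{\mathcal X}f$. The letters $c,C,C_1$ denote positive universal constants, and $\lesssim$ hides such a constant. Products and quotients of vectors are taken coordinate by coordinate.

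### 3.2. Momentum-only optimizers

A *momentum-only optimizer* with learning rate $\eta$ sets $m_{-1}=0$ and iterates
$$m_t=\beta_tm_{t-1}+(1-\beta_t)g_t,\qquad x_{t+1}=\Pi_{\mathcal X}(x_t-\eta m_t),\qquad\beta_t\in[0,1]^d. \tag{1}$$
The vector $\beta_t$ may depend on $g_0,\dots,g_t$ and on internal randomness. On $\mathbb R^d$, this class contains FedAvg, FedAvgM and FedAdamom.

A method is *zero-respecting* [26] if its iterates lie in $\mathcal X$ and $x_{t+1,j}=0$ whenever $g_{0,j}=\dots=g_{t,j}=0$. All momentum-only optimizers have this property. So do AdaGrad, Adam and Nesterov's method, with any coordinate-wise learning rates.

## 4. Limits of Adaptive Momentum

**Theorem 1.** *Let $\mathcal X=[-R,R]^d$ with $d\ge2T+1$. For every $\eta>0$ and every momentum-only optimizer, there is an instance satisfying Assumptions 1 and 2 with $L_j=L$, $\sigma_j=\sigma$ and $H=0$ on which*
$$\mathbb Ef(x_T)-f^*\ge\frac d{576}\Big(\frac{LR^2}{T^2}+\frac{\sigma R}{T^{1-1/q}}+\frac{R^2}{\eta T}\Big).$$
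*Without the last term, the bound holds for every zero-respecting method.*

The proof is in Appendix A. The first two terms are classical [10, 25]. The last holds because the buffer never exceeds the largest gradient seen so far. In particular, when $\eta\lesssim1/L$, no momentum rule improves on the $1/T$ rate of gradient descent. Acceleration requires a learning rate far above the range in which gradient descent is stable.

## 5. Steered Momentum Optimization

FedSteer computes a *target step* $v_t$ and chooses the coefficients that bring $-\eta m_t$ closest to it.

**Algorithm 1** (FedSteer). For $t=0,1,\dots,T-1$:

1. Broadcast $x_t$, collect the client updates and form $g_t$.
2. Compute $v_t$ by rule A or rule B below.
3. Set $\beta_t=\mathrm{clip}_{[0,1]}\dfrac{-v_t/\eta-g_t}{m_{t-1}-g_t}$, with $\beta_{t,j}=0$ where the denominator vanishes.
4. Update $m_t$ and $x_{t+1}$ by (1).

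**Rule A (box).** Let $a_t=t(t+1)$ and $\tau_t=3/(t+2)$. Set
$$S_t=\sum_{s=1}^ta_sg_s+a_{t+1}g_t,\qquad U_t=\Big(\sum_{s=1}^ta_s^2(g_s-g_{s-1})^2\Big)^{1/2},$$
$$z_{t+1}=-R\,\mathrm{clip}_{[-1,1]}(S_t/U_t),\qquad v_t=\tau_{t+1}(z_{t+1}-x_t).$$
Where $U_t=0$, the clipped ratio means $\operatorname{sign}S_t$.

**Rule B (unconstrained).** Given $\tau>0$, let $\gamma=\tau/\mu$, $\theta=\tau/(2+\tau)$ and $y_0=x_0$. Set
$$y_{t+1}=(1-\theta)(y_t-\gamma g_t)+\theta x_t,\qquad z_{t+1}=y_{t+1}-\gamma g_t,\qquad v_t=\tau(z_{t+1}-x_t).$$

Both rules store a constant number of vectors on the server. They add no communication or client computation, and they affect the model only through $\beta_t$.

### 5.1. Analysis of FedSteer dynamics

Fix one coordinate and put $w_t=-\eta m_t$. Steps 3 and 4 give
$$w_t=\operatorname{median}(w_{t-1},-\eta g_t,v_t).$$
Let $e_t=w_t-v_t$ and $\delta_t=|g_t-g_{t-1}|$, with $w_{-1}=v_{-1}=g_{-1}=0$.

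Call $t$ a *release* if $e_t>0$ and $-\eta g_{t+1}<v_t$, or if $e_t<0$ and $-\eta g_{t+1}>v_t$. At a release, the next gradient makes the missed target reachable. When $e_t\ne0$, the *stretch* of $t$ is the longest interval $[r,t]$, $r\ge0$, on which $e$ has the sign of $e_t$ and which contains no release before $t$.

**Lemma 1.** *For arbitrary sequences $g_t$ and $v_t$, the following hold.*

*(a) For every $\bar e$ between $0$ and $e_t$,*
$$g_{t+1}\bar e\le|v_t||\bar e|/\eta+\mathbf 1\{t\text{ is a release}\}\,\delta_{t+1}|\bar e| .$$

*(b) If $e_t>0$ and $t$ has stretch $[r,t]$, then*
$$w_t\le w_{t-1}\le\dots\le w_r\le v_{r-1},\qquad g_s\le|v_s|/\eta\quad(r\le s\le t).$$
*If $e_t<0$, the same holds after changing the signs of $w$, $v$ and $g$.*

*(c) The stretches of distinct releases are disjoint.*

*Proof.* By symmetry, assume $e_t>0$. The median formula shows that
$$e_s>0\quad\Longrightarrow\quad v_s<w_s=\min(w_{s-1},-\eta g_s). \tag{2}$$

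(a) If $t$ is not a release, then $g_{t+1}\le-v_t/\eta$. If it is, then (2) gives $g_{t+1}\le g_t+\delta_{t+1}\le-v_t/\eta+\delta_{t+1}$.

(b) All inequalities except $w_r\le v_{r-1}$ follow from (2). Since the stretch is longest, either $e_{r-1}\le0$, or $e_{r-1}>0$ and $r-1$ is a release. In the first case $w_r\le w_{r-1}\le v_{r-1}$. In the second case $w_r\le-\eta g_r<v_{r-1}$.

(c) The stretch of a release contains no earlier release. ∎

Part (a) charges the error once per stretch, apart from a term of order $1/\eta$. Part (b) bounds the error by the distance that the target has moved. It also shows that the gradients during the stretch can have caused little of this movement.

### 5.2. Convergence analysis of FedSteer

**Theorem 2.** *Let $\mathcal X$ be a box and let Assumptions 1 and 2 hold. For every $\eta>0$ and $T\ge1$, FedSteer with rule A satisfies*
$$\mathbb Ef(x_T)-f^*\le C\sum_{j=1}^d\Big(\frac{L_jR_j^2}{T^2}+\frac{\sigma_jR_j}{T^{1-1/q}}+\frac{R_j^2}{\eta T}\Big)+CH .$$
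*If $f$ is only convex on $\mathbb R^d$ and $g_t$ is an unbiased subgradient with $\mathbb E|g_{t,j}|^q\le\sigma_j^q$, the bound holds with $L_j=0$ and $H=0$.*

The proof is in Appendix B. In the setting of Theorem 1, the two bounds determine the minimax error of momentum-only optimizers for every $\eta$, up to a universal constant. Once $\eta\ge T/L$, that error is also minimax among all zero-respecting methods, so adapting the learning rate can bring no further worst-case gain. Increasing $\eta$ never worsens the bound.

Rule A uses none of $L_j$, $\sigma_j$, $q$ or $T$. It obtains the sums $\sum_jL_jR_j^2$ and $\sum_j\sigma_jR_j$ that characterize diagonal adaptive methods. These can be much smaller than the Euclidean quantities $(\max_jL_j)\|R\|^2$ and $\|\sigma\|\|R\|$.

The next theorem shows that acceleration does not depend on the projection.

**Theorem 3.** *Let $\mathcal X=\mathbb R^d$ and let Assumption 3 hold. For every $\eta>0$ and every $0<\tau\le c\min\{\sqrt{\mu/L},\eta\mu\}$, FedSteer with rule B satisfies*
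$$\mathbb Ef(x_T)-f^*\le Ce^{-\tau T/5}\big(f(x_0)-f^*\big)+\frac{C\tau\sigma^2}{\mu}.$$

The proof is in Appendix C. With exact gradients and the largest admissible $\tau$, reducing the error by a factor $\varepsilon\le1/2$ takes
$$O\Big(\Big(\sqrt{L/\mu}+\frac1{\eta\mu}\Big)\log\frac1\varepsilon\Big)$$
rounds. For every $\eta\ge1/\sqrt{\mu L}$, this is Nesterov's optimal rate [10].

Finally, we return to local training.

**Corollary 1.** *Let $\mathcal X$ be a box and let $f$ satisfy Assumption 1. Suppose that:*

- *each $F_i$ is $\bar L$-smooth on $\mathbb R^d$, with $\|\nabla F_i\|\le G$ on $\mathcal X$;*
- *local stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma_{l,j}^2$ in coordinate $j$;*
- *$\frac1n\sum_i(\partial_jF_i-\partial_jf)^2\le\sigma_{g,j}^2$ on $\mathcal X$;*
- *$M$ clients are sampled uniformly in each round, and $\eta_lK\bar L\le1/2$.*

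*Then Theorem 2 holds with $q=2$ and*
$$\sigma_j^2=\frac{\sigma_{g,j}^2}{M}+\frac{\sigma_{l,j}^2}{MK},\qquad H=2\eta_lK\bar L\,(G+\|\sigma_l\|)\,\|R\| .$$

The proof is in Appendix D. The drift $H$ can be made negligible by decreasing $\eta_l$ and increasing $\eta_s$. In that regime, local steps serve only to reduce the variance.

## 6. Conclusion

On convex losses, a fixed and sufficiently large learning rate with parameter-wise momentum attains the accelerated guarantees of adaptive learning rates. In the box model, the exact price of this design is a term of order $1/(\eta T)$.

These results concern what the recursion can achieve. They give no new guarantee for the particular coefficients of FedAdamom, and they do not address nonconvex losses, flat minima or generalization. FedSteer uses the value $\beta=1$, which FedAdamom excludes by clipping. Our constants are large, and we report no experiments. It remains open whether a single adaptive coefficient shared by all parameters can accelerate.

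## Appendix A. Proof of Theorem 1

We give one instance for each term. The largest of the three errors is at least a third of their sum.

**Smoothness.** On $2T+1$ coordinates, take Nesterov's function
$$\varphi(y)=\frac L8\Big[(R-y_1)^2+\sum_{j=1}^{2T}(y_j-y_{j+1})^2+y_{2T+1}^2\Big]$$
with exact gradients. It is convex and $L$-smooth. Its minimum is $LR^2/(16(T+1))$, attained inside the box.

By induction, the $t$-th iterate of a zero-respecting method is supported on the first $t$ coordinates. Hence $y_{T+1}=0$ after $T$ rounds, and Cauchy–Schwarz gives $\varphi\ge LR^2/(8(T+1))$. Summing $\lfloor d/(2T+1)\rfloor$ copies on disjoint blocks gives error at least $dLR^2/(192T^2)$.

**Noise.** Let $p=1/(2T)$. Independently, let $g_{t,j}=-\frac\sigma2p^{-1/q}$ with probability $p$, and let $g_{t,j}=0$ otherwise. This is an unbiased gradient of $f(x)=-\frac\sigma2p^{1-1/q}\sum_jx_j$, and $\mathbb E|\xi_{t,j}|^q\le\sigma^q$.

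With probability at least $1/2$, coordinate $j$ sees only zeros, and then $x_{T,j}=0$. The expected error is therefore at least $d\sigma R/(8T^{1-1/q})$.

**Learning rate.** Take $f(x)=-\frac R{2\eta T}\sum_jx_j$ with exact gradients. By (1), $|m_{t,j}|\le R/(2\eta T)$, so $|x_{T,j}|\le R/2$. The error is at least $dR^2/(4\eta T)$. Only this instance uses (1). ∎

## Appendix B. Proof of Theorem 2

Here and in Appendix C, $g_T$ is the gradient that one more round would produce. It is used only in the analysis.

Fix one coordinate and define
$$b_t=a_t\delta_t,\qquad W=\sum_{t=1}^T\frac{b_t^2}t,\qquad\bar w_t=x_{t+1}-x_t,\qquad\hat z_{t+1}=x_t+\frac{\bar w_t}{\tau_{t+1}} .$$
Then $U_t^2=\sum_{s=1}^tb_s^2$ and $U_T\le\sqrt{TW}$. The point $\hat z_{t+1}$ would equal $z_{t+1}$ if the target step were taken exactly.

**Lemma 2.** *For every sequence $g_0,\dots,g_T$ and every $|u|\le R$, we have $|\hat z_t-u|\le7R$ and*
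$$\sum_{t=1}^Ta_tg_t(\hat z_t-u)\le33R\sqrt{TW}+\frac{42R^2T^2}\eta .$$

*Proof.* We use the inequality
$$b_t\min\{2,b_t/U_{t-1}\}\le\tfrac72(U_t-U_{t-1}), \tag{3}$$
where the minimum is $2$ if $U_{t-1}=0$. It is immediate when $U_{t-1}=0$ or $b_t=0$. Otherwise put $\rho=b_t/U_{t-1}$. Then $U_t-U_{t-1}=b_t\rho/(1+\sqrt{1+\rho^2})$, and $\min\{2,\rho\}(1+\sqrt{1+\rho^2})/\rho\le1+\sqrt5$.

*Step 1: regret of the target.* This step is the standard analysis of optimistic learning. Let $\Gamma_t=\sum_{s=1}^ta_sg_s$ and $\phi_t(y)=U_ty^2/(2R)$. On $[-R,R]$, the point $z_t$ minimizes $(\Gamma_{t-1}+a_tg_{t-1})y+\phi_{t-1}(y)$. Let $z_t'$ minimize $\Gamma_ty+\phi_{t-1}(y)$, with value $\Phi_t$, and put $\Phi_0=0$. Since $\phi_t$ is nondecreasing in $t$,
$$\Phi_{t-1}+a_tg_{t-1}z_t\le(\Gamma_{t-1}+a_tg_{t-1})z_t+\phi_{t-1}(z_t)\le\Phi_t-a_t(g_t-g_{t-1})z_t' .$$
Thus $a_tg_tz_t\le\Phi_t-\Phi_{t-1}+b_t|z_t-z_t'|$.

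We have $|z_t-z_t'|\le R\min\{2,b_t/U_{t-1}\}$ and $\Phi_T\le\Gamma_Tu+RU_T/2$. Summing and using (3) gives
$$\sum_{t=1}^Ta_tg_t(z_t-u)\le4RU_T. \tag{4}$$

*Step 2: a speed bound.* Rule A gives $|v_t|\le6R/(t+3)$. We claim that
$$|\bar w_t|\le8R/(t+4). \tag{5}$$
By symmetry, suppose $\bar w_t>0$, so that $w_t>0$. Let $k\le t$ be the last index with $e_k\le0$. By (2), $w_t\le\dots\le w_k\le v_k$. Since $v_{-1}=0$, this forces $k\ge0$.

The coordinate is nondecreasing from time $k$ to time $t+1$. Hence $\bar w_s=\min(w_s,R-x_s)\ge\bar w_t$ for $k\le s\le t$, which gives $(t-k+1)\bar w_t\le2R$. Also $(k+3)\bar w_t\le(k+3)v_k\le6R$. Adding these two inequalities proves (5).

*Step 3: reduction to releases.* Since $x_t+v_t\in[-R,R]$, the number $\bar w_t-v_t$ lies between $0$ and $e_t$. Put
$$\zeta_t=|\hat z_{t+1}-z_{t+1}|=|\bar w_t-v_t|/\tau_{t+1}.$$
By (5), $\zeta_t\le5R$, so $|\hat z_{t+1}-u|\le7R$. Also $a_{t+1}|v_t|\le6R(t+1)$. Lemma 1(a) now gives
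$$\sum_{t=0}^{T-1}a_{t+1}g_{t+1}(\hat z_{t+1}-z_{t+1})\le\frac{30R^2T^2}\eta+\sum_{\text{releases }t<T}b_{t+1}\zeta_t. \tag{6}$$

*Step 4: the cost of one release.* Let $t$ be a release with stretch $[r,t]$ and length $\nu=t-r+1$. By symmetry, assume $e_t>0$. We claim that
$$b_{t+1}\zeta_t\le\frac{20R\nu\,b_{t+1}}{t+1}+7R(U_{t+1}-U_t)+2R(U_t-U_{r-1})+\frac{12R^2}\eta\sum_{s=r}^t(s+1), \tag{7}$$
with $U_{-1}=0$.

If $r\le(t+1)/2$, then $\nu\ge(t+1)/2$, and (7) follows from $\zeta_t\le5R$.

Now let $r>(t+1)/2$. Lemma 1(b) gives $e_t\le v_{r-1}-v_t$. Since $\tau_r/\tau_{t+1}=1+\nu/(r+2)$, we obtain from (5) that
$$\zeta_t\le(z_r-z_{t+1})+(x_t-x_{r-1})+\frac\nu{r+2}(z_r-x_{r-1})\le(z_r-z_{t+1})_++\frac{20R\nu}{t+1}.$$
It remains to bound $b_{t+1}(z_r-z_{t+1})_+$, and we may assume $b_{t+1}>0$.

If $b_{t+1}>U_t$, then (3) bounds this quantity by $2Rb_{t+1}\le7R(U_{t+1}-U_t)$.

Suppose instead that $b_{t+1}\le U_t$. Clipping is monotone and $1$-Lipschitz. Moreover, $\mathrm{clip}(\kappa y)$ lies between $\kappa\,\mathrm{clip}(y)$ and $\mathrm{clip}(y)$ for $\kappa\in[0,1]$. Therefore
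$$z_r-z_{t+1}\le R\,\frac{(S_t-S_{r-1})_++U_t-U_{r-1}}{U_t}.$$
This also holds when $U_{r-1}=0$, because the clipped ratio is then $\operatorname{sign}S_{r-1}$. By the gradient bound in Lemma 1(b),
$$S_t-S_{r-1}=a_r(g_r-g_{r-1})+\sum_{s=r+1}^ta_sg_s+a_{t+1}g_t\le b_r+\frac{12R}\eta\sum_{s=r}^t(s+1).$$
Finally, (3) and $b_r^2\le2U_t(U_r-U_{r-1})$ give
$$\frac{b_{t+1}b_r}{U_t}\le\frac{b_{t+1}^2+b_r^2}{2U_t}\le\tfrac74(U_{t+1}-U_t)+(U_r-U_{r-1}).$$
Combining the last three displays with $b_{t+1}/U_t\le1$ proves (7).

*Step 5: summation.* The stretches of releases are disjoint. Hence the last three terms of (7) sum to at most $9RU_T+12R^2T^2/\eta$. For the first term, use $\nu\le t+1$ and $\sum\nu\le T$:
$$\sum_{\text{releases}}\frac{\nu\,b_{t+1}}{t+1}\le\sqrt W\Big(\sum_{\text{releases}}\frac{\nu^2}{t+1}\Big)^{1/2}\le\sqrt{TW}.$$
Together with (4) and (6), this proves the lemma. ∎

**Proof of Theorem 2.** Let $u$ minimize $f$ on $\mathcal X$. Write $\nabla_t=\nabla f(x_t)$ and
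$$A_t=\sum_{s=1}^ta_s=\frac{t(t+1)(t+2)}3,\qquad D_t=f(x_{t-1})-f(x_t)-\langle\nabla_t,x_{t-1}-x_t\rangle .$$
Since $\tau_t=a_t/A_t$, we have $a_tx_t+A_{t-1}(x_t-x_{t-1})=a_t\hat z_t$. Convexity gives
$$A_t(f(x_t)-f^*)-A_{t-1}(f(x_{t-1})-f^*)\le a_t\langle\nabla_t,\hat z_t-u\rangle-A_{t-1}D_t .$$
The point $\hat z_t$ is bounded and is determined before $g_t$ is drawn. Summing, taking expectations and applying Lemma 2 in each coordinate yields
$$A_T\big(\mathbb Ef(x_T)-f^*\big)\le\mathbb E\Big[33\sum_jR_j\sqrt{TW_j}-\sum_{t=1}^TA_{t-1}D_t\Big]+\frac{42T^2}\eta\sum_jR_j^2+7A_TH. \tag{8}$$

Let $V_j=\sum_{t=1}^Tt(t+1)^2(\nabla_{t,j}-\nabla_{t-1,j})^2$. By Minkowski's inequality and $\|\cdot\|_2\le\|\cdot\|_q\le\|\cdot\|_1$,
$$\sqrt{W_j}\le\sqrt{V_j}+2\sqrt T(T+1)\Big[\Big(\sum_{t=0}^T|\xi_{t,j}|^q\Big)^{1/q}+\sum_{t=0}^T|h_{t,j}|\Big].$$
By Jensen's inequality and Assumption 2, the bracket contributes at most $CA_T(\sum_j\sigma_jR_jT^{1/q-1}+H)$ to (8).

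Under Assumption 1, the standard inequality for smooth convex functions [10, Theorem 2.1.5], after rescaling coordinates, reads
$$D_t\ge\sum_j\frac{(\nabla_{t,j}-\nabla_{t-1,j})^2}{2L_j}.$$
We also have $t(t+1)^2\le9A_{t-1}$ for $t\ge2$, and $D_1\le\frac12\sum_jL_jR_j^2$. Hence
$$\sum_j\frac{V_j}{18L_j}\le\sum_{t=1}^TA_{t-1}D_t+\sum_jL_jR_j^2 .$$
By Young's inequality, $33R_j\sqrt{TV_j}-V_j/(18L_j)\le CL_jR_j^2T$. Dividing (8) by $A_T\ge T^3/3$ proves the first claim.

For nonsmooth $f$, (8) holds with $\nabla_t$ the conditional mean of $g_t$, and $D_t\ge0$. The second claim then follows from $\sqrt{W_j}\le2\sqrt T(T+1)(\sum_{t=0}^T|g_{t,j}|^q)^{1/q}$. ∎

## Appendix C. Proof of Theorem 3

Let $u$ be the minimizer, and put $\alpha=\tau\gamma=\tau^2/\mu$ and $\lambda=1+\tau/4$. There is no projection, so $x_{t+1}=x_t+w_t$.

For a scalar sequence $p$, write $\|p\|_\lambda^2=\sum_t\lambda^tp_t^2$. The sum runs over $0\le t<T$ for $v$ and $e$, and over $0\le t\le T$ for $\delta$ and $x-u$. Terms with negative indices are zero. In one coordinate, define
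$$Q=\|v\|_\lambda^2+\tau^2\|x-u\|_\lambda^2 .$$

**Lemma 3.** *Let $\epsilon\in(0,1]$ and $\tau\le\min\{1/64,\epsilon\eta\mu\}$. In each coordinate, for every gradient sequence,*
$$\sum_{t=0}^{T-1}\lambda^{t+1}g_{t+1}e_t\le C_1\epsilon\,\frac\tau\alpha\,Q+\frac{C_1}\epsilon\,\alpha\|\delta\|_\lambda^2 .$$

*Proof.* The hypothesis gives $\alpha/\eta\le\epsilon\tau$. Rule B implies
$$v_{\ell-1}-v_\ell=\theta v_{\ell-1}+(1-\theta)\tau w_{\ell-1}+\alpha g_\ell+(1-\theta)\alpha(g_\ell-g_{\ell-1})\qquad(\ell\ge0).$$
Suppose $e_t>0$ and $t$ has stretch $[r,t]$. The negative case is symmetric.

For $r-1\le s<t$, sum this identity over $\ell=s+1,\dots,t$. The gradient terms equal $(1-\theta)\alpha(g_{s+1}-g_s)$ plus a combination of $g_{s+1},\dots,g_t$ with coefficients in $[0,2\alpha]$. Lemma 1(b), $\theta\le\tau$ and $|w|\le|v|+|e|$ therefore give
$$v_s-v_t\le\alpha\delta_{s+1}+4\tau\sum_{\ell=s}^t(|v_\ell|+|e_\ell|). \tag{9}$$

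Let $N=\lfloor1/(32\tau)\rfloor$. Then $N\ge2$, $1/64\le\tau N\le1/32$ and $\lambda^N\le1.01$. Call the stretch *short* if it has at most $N$ elements, and *long* otherwise.

*The error in all rounds.* For a short stretch, $e_t\le v_{r-1}-v_t$, so (9) gives
$$|e_t|\le\alpha\Big(\sum_{\ell=t-N+1}^t\delta_\ell^2\Big)^{1/2}+4\tau\sum_{\ell=t-N}^t(|v_\ell|+|e_\ell|).$$
For a long stretch, $w$ is nonincreasing during the last $N$ rounds. Thus $w_t\le(x_{t+1}-x_{t+1-N})/N$, and
$$|e_t|\le|v_t|+\frac{|x_{t+1}-u|+|x_{t+1-N}-u|}N .$$
Taking weighted norms of these two bounds gives
$$\|e\|_\lambda\le\alpha\sqrt{2N}\,\|\delta\|_\lambda+\tfrac14\big(\|v\|_\lambda+\|e\|_\lambda\big)+\|v\|_\lambda+\frac3N\|x-u\|_\lambda .$$
Consequently,
$$\|e\|_\lambda^2\lesssim Q+\alpha^2\|\delta\|_\lambda^2/\tau. \tag{10}$$

*The error at releases.* Let $J_t=[\max(r-1,t-N),t]$. For a short stretch, use (9) with $s=r-1$. For a long stretch, use $e_t\le e_s+v_s-v_t$ together with (9), and average over $s=t-N,\dots,t-1$. In both cases,
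$$|e_t|\le\alpha\Big(\sum_{\ell\in J_t}\delta_\ell^2\Big)^{1/2}+68\tau\sum_{\ell\in J_t}(|v_\ell|+|e_\ell|).$$
Each $J_t$ has at most $N+1$ elements. By Lemma 1(c), each index lies in $J_t$ for at most two releases $t$. Cauchy–Schwarz and (10) give
$$\sum_{\text{releases }t<T}\lambda^te_t^2\lesssim\alpha^2\|\delta\|_\lambda^2+\tau\|v\|_\lambda^2+\tau\|e\|_\lambda^2\lesssim\alpha^2\|\delta\|_\lambda^2+\tau Q. \tag{11}$$

By Lemma 1(a), (10) and (11), the sum in the statement is at most a constant times
$$\frac1\eta\Big(Q+\frac{\alpha^2}\tau\|\delta\|_\lambda^2\Big)+\|\delta\|_\lambda\Big(\alpha\|\delta\|_\lambda+\sqrt{\tau Q}\Big).$$
Now use $1/\eta\le\epsilon\tau/\alpha$ and $\|\delta\|_\lambda\sqrt{\tau Q}\le\epsilon\tau Q/\alpha+\alpha\|\delta\|_\lambda^2/\epsilon$. ∎

**Proof of Theorem 3.** All iterates have finite second moments, by induction on $t$. Write $f_t=f(x_t)-f^*$, $\nabla_t=\nabla f(x_t)$ and $P_t=\frac\mu2\|y_t-u\|^2$.

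For $t\ge1$, we have $\tau x_t+(1-\tau)w_{t-1}=\tau z_t+e_{t-1}$. Strong convexity, smoothness and $\tau\le1/2$ give
$$f_t-(1-\tau)f_{t-1}\le\tau\langle\nabla_t,z_t-u\rangle+\langle\nabla_t,e_{t-1}\rangle-\frac{\tau\mu}2\|x_t-u\|^2-\frac{\|\nabla_t-\nabla_{t-1}\|^2}{4L}. \tag{12}$$
Convexity of the squared norm, applied to rule B, gives
$$\big(1+\tfrac\tau2\big)P_{t+1}\le P_t-\tau\langle g_t,y_t-u\rangle+\frac\alpha2\|g_t\|^2+\frac{\tau\mu}4\|x_t-u\|^2 .$$
Since $z_t=y_t-\gamma g_{t-1}$, this is equivalent to
$$\big(1+\tfrac\tau2\big)P_{t+1}-P_t\le-\tau\langle g_t,z_t-u\rangle+\frac\alpha2\big(\|g_t-g_{t-1}\|^2-\|g_{t-1}\|^2\big)+\frac{\tau\mu}4\|x_t-u\|^2. \tag{13}$$

The vectors $z_t$ and $e_{t-1}$ are determined before $g_t$ is drawn. In expectation, we may therefore replace $\nabla_t$ by $g_t$ in both inner products of (12). Add (12) and (13), multiply by $\lambda^t$ and sum over $1\le t\le T$.

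From now on, $Q$ and $\|\delta\|_\lambda^2$ denote sums over all coordinates. Define
$$Z=\sum_{t=1}^T\lambda^t\Big[\frac\tau4P_{t+1}+\frac{\tau\mu}4\|x_t-u\|^2+\frac\alpha2\|g_{t-1}\|^2\Big],\qquad Y=\sum_{t=1}^T\lambda^t\|\nabla_t-\nabla_{t-1}\|^2 .$$
Using $\lambda(1-\tau)\le1$, $1+\tau/2-\lambda=\tau/4$ and Lemma 3, we obtain
$$\mathbb E\Big[\lambda^Tf_T+Z+\frac Y{4L}\Big]\le f_0+\mathbb E\Big[\lambda P_1+C_1\epsilon\frac\tau\alpha Q+\Big(\frac{C_1}\epsilon+1\Big)\alpha\|\delta\|_\lambda^2\Big]. \tag{14}$$

It remains to absorb the last two terms. Since $v_t=\tau(y_{t+1}-x_t)-\alpha g_t$,
$$\|v_t\|^2\le3\tau^2\|y_{t+1}-u\|^2+3\tau^2\|x_t-u\|^2+3\alpha^2\|g_t\|^2 .$$
It follows that
$$\frac\tau\alpha Q\le24Z+6\tau P_1+4\tau\mu\|x_0-u\|^2 .$$
Fix $\epsilon=\min\{1,1/(24C_1)\}$. The multiple of $Z$ on the right of (14) is then absorbed by the left side.

Next, $\mathbb E\|g_0\|^2\le2Lf_0+\sigma^2$, and for $t\ge1$,
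$$\mathbb E\|g_t-g_{t-1}\|^2\le3\,\mathbb E\|\nabla_t-\nabla_{t-1}\|^2+6\sigma^2 .$$
Since $\sum_{t=0}^T\lambda^t\le5\lambda^T/\tau$, we get
$$\mathbb E\|\delta\|_\lambda^2\le3\,\mathbb EY+2Lf_0+30\sigma^2\lambda^T/\tau .$$
The condition on $\tau$ gives $\alpha L\le c^2$. Choose $c\le\min\{\epsilon,1/64\}$ so that $3(C_1/\epsilon+1)c^2\le1/4$. Then the hypotheses of Lemma 3 hold, and the multiple of $Y$ is absorbed as well.

Finally, $\mu\|x_0-u\|^2\le2f_0$ and $P_1\le\mu\|x_0-u\|^2+\alpha\|g_0\|^2$. Inequality (14) becomes
$$\lambda^T\,\mathbb Ef_T\lesssim f_0+\alpha\sigma^2\lambda^T/\tau .$$
The theorem follows from $\alpha/\tau=\tau/\mu$ and $\lambda\ge e^{\tau/5}$. ∎

## Appendix D. Proof of Corollary 1

Let $\mathcal S_t$ be the sampled clients and $x^i_{t,k}$ their local iterates. The vector $g_t$ is the average of their $MK$ stochastic gradients. Set
$$h_t=\frac1{MK}\sum_{i\in\mathcal S_t}\sum_{k=0}^{K-1}\big(\nabla F_i(x^i_{t,k})-\nabla F_i(x_t)\big).$$
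Then $\xi_t=g_t-\nabla f(x_t)-h_t$ is the sum of the client sampling error and an average of $MK$ martingale differences. These two parts are orthogonal and have mean zero given the past. In coordinate $j$, their second moments are at most $\sigma_{g,j}^2/M$ and $\sigma_{l,j}^2/(MK)$.

Condition on the past and on $\mathcal S_t$, and let $\rho=\max_{i,k}(\mathbb E\|x^i_{t,k}-x_t\|^2)^{1/2}$. Minkowski's inequality gives
$$\rho\le\eta_lK\big(G+\|\sigma_l\|+\bar L\rho\big),$$
so $\rho\le2\eta_lK(G+\|\sigma_l\|)$. Therefore
$$\mathbb E\sum_jR_j|h_{t,j}|\le\|R\|\,\mathbb E\|h_t\|\le2\eta_lK\bar L\,(G+\|\sigma_l\|)\,\|R\|=H,$$
which verifies Assumption 2. ∎
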